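# WEAKLY MONOTONE EQUILIBRIUM PROBLEMS UNDER STRONG QUASICONVEXITY: THE THRESHOLD 2α AND THE VALUES 2α cos(π/N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bifunctions that vanish on the diagonal, are $\alpha$-strongly quasiconvex in the second argument and satisfy $f(x,y)+f(y,x)\le\mu\|x-y\|^2$. We prove that the equilibrium problem has at most one solution when $\mu<2\alpha$. This threshold is optimal and is the same as for strongly convex bifunctions. Under lower semicontinuity and the $\mu$-upper sign property, a solution exists on every nonempty complete convex set. For Lipschitz perturbations indexed by a convex set, we find the best Lipschitz constant of the solution map, which is again the convex one. The key fact, proved with Chebyshev nodes, is that $f(x,x+s(y-x))$ is pseudomonotone for an explicit $s>0$. The value $s=1-\mu/(2\alpha)$, always valid in the convex case, is valid for the whole quasiconvex class if and only if $\mu=2\alpha\cos(\pi/N)$ for an integer $N\ge2$.

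*2020 Mathematics Subject Classification.* 49J40, 90C26, 90C31, 90C33.

*Key words and phrases.* Equilibrium problems, strong quasiconvexity, weak monotonicity, weak Minty solutions, quantitative stability, Chebyshev nodes.

## 1. Introduction

In the stability theory of equilibrium problems, convexity in the second argument can compensate for a lack of monotonicity. Let $K$ be a convex subset of a normed space and consider the problem: find $x\in K$ such that
$$EP(f,K)\qquad f(x,y)\ge0,\quad\forall y\in K.$$
Suppose that $f(x,\cdot)$ is $\alpha$-strongly quasiconvex and that $f$ is $\mu$-weakly monotone. How large may $\mu$ be before the problem ceases to be well posed?

Ait Mansour, Elakri and Laghdir [1] obtain uniqueness and Hölder estimates for $\mu<\alpha/4$, assuming that solutions exist. In the Lipschitz case their constant is $\theta/(\alpha/4-\mu)$, where $\theta$ measures the perturbation. Their argument, which also covers weak pseudomonotonicity, rests on the quadratic growth of $f(x,\cdot)$ at a solution. The best growth constant is $\alpha/2$, see [8]. Adding the growth inequalities at two solutions therefore gives uniqueness for $\mu<\alpha$ and no more. For strongly *convex* $f(x,\cdot)$ the growth constant is $\alpha$ and the same argument reaches $2\alpha$; see Bigi and Passacantando [3] for results of this kind. This suggests that quasiconvexity costs a factor of two.

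We show that it costs nothing, either in the threshold or in the Lipschitz constant. Instead of comparing two solutions directly, we pass an inequality along a chain of Chebyshev nodes joining them. For $0\le\mu<2\alpha$ we obtain the following.

- The problem has at most one solution, with no continuity assumption (Corollary 3.2).
- If $K$ is complete and $f(x,\cdot)$ is lower semicontinuous, there is exactly one weak $\mu$-Minty solution. It solves $EP(f,K)$ under the $\mu$-upper sign property (Theorem 3.4). Neither compactness nor reflexivity is needed.
- For a $\theta$-Lipschitz family of solvable problems indexed by a convex set, the solution map is Lipschitz with the optimal constant $\theta/(2\alpha-\mu)$ (Theorem 4.2).

Behind these results is the pseudomonotonicity of $f(x,x+s(y-x))$ for small $s$ (Theorem 3.1). Here the two classes do differ: the best $s$ equals its convex value exactly when $\mu/\alpha$ is one of the numbers $2\cos(\pi/N)$ (Theorem 3.5). We do not determine the best $s$ between these values.

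Existence and uniqueness for *pseudomonotone* strongly quasiconvex problems are due to Iusem and Lara [9] in $\mathbb R^n$, and were extended to Hadamard spaces by Després and Pischke [5]; see also the survey [7]. The bifunctions studied here need not be pseudomonotone. Weak Minty solutions and the upper sign property come from Castellani and Giuli [4].

Section 2 contains definitions and two lemmas. Section 3 treats uniqueness, existence and optimality. Section 4 gives the stability estimates, and Section 5 applies them to quasiconvex programming.

## 2. Preliminaries

Throughout, $K$ is a nonempty convex subset of a real normed space, $\alpha>0$ and $\mu\ge0$.

### 2.1. Weak Minty solutions and notations

We write $S(f,K)$ for the solution set of $EP(f,K)$. For $\nu\ge0$, a point $x\in K$ is a *weak $\nu$-Minty solution* if $f(y,x)\le\nu\|y-x\|^2$ for all $y\in K$. It is a *local* one if this holds for $y$ near $x$.

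Following [4], $f$ has the *$\mu$-upper sign property* at $x$ if, for all $y\in K$ near $x$,
$$f(z,x)\le\mu\|z-x\|^2\ \ \forall z\in\,]x,y[\quad\Longrightarrow\quad f(x,y)\ge0.$$

### 2.2. Generalized convexity and generalized monotonicity

A function $g:K\to\mathbb R$ is *$\alpha$-strongly quasiconvex* [12] if
$$g(v)\le\max\{g(u),g(w)\}-\alpha\|v-u\|\,\|w-v\|\qquad\text{whenever }v\in[u,w].\tag{2.1}$$
This is the normalization of [1]. Many authors call $2\alpha$ the modulus.

A bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. Equivalently, $f(x,y)>0$ implies $f(y,x)<0$.

**Definition 2.1.** A bifunction $f:K\times K\to\mathbb R$ belongs to $\mathcal F(\alpha,\mu)$ if, for all $x,y\in K$,

i) $f(x,x)=0$;

ii) $f(x,\cdot)$ is $\alpha$-strongly quasiconvex;

iii) $f(x,y)+f(y,x)\le\mu\|x-y\|^2$, that is, $f$ is $\mu$-weakly monotone.

For $s\in\,]0,1]$, the *$s$-localization* of $f$ is
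$$f^s(x,y):=f\big(x,\,x+s(y-x)\big).$$

When $\mu<2\alpha$, we let $N$ be the least integer $N\ge2$ with $\mu\le2\alpha\cos(\pi/N)$, and we put
$$\kappa:=1-\cos(\pi/N).$$
The minimality of $N$ and the monotonicity of $\sin t/t$ give
$$\Big(1-\frac1N\Big)^2\,\frac{2\alpha-\mu}{2\alpha}\le\kappa\le\frac{2\alpha-\mu}{2\alpha}.\tag{2.2}$$

**Lemma 2.2.** *Let $g$ be $\alpha$-strongly quasiconvex, let $v\in\,]u,w[$ satisfy $g(v)=0$, and put $h=\alpha\|v-u\|\|w-v\|$. If $g(u)<h$, then $g(w)>h$.*

*Proof.* Suppose that $g(w)\le h$. For $w'\in\,]v,w[$ put
$$h'=\alpha\|v-u\|\|w'-v\|=h-\alpha\|v-u\|\|w-w'\|.$$
By (2.1), $g(w')\le h-\alpha\|w'-u\|\|w-w'\|<h'$. If $w'$ is close to $w$, then also $g(u)<h'$. Now (2.1) on $[u,w']$ gives $g(v)<0$, a contradiction. □

**Lemma 2.3.** *If $g$ is $\alpha$-strongly quasiconvex and nonnegative on $[u,w]$, then*
$$g(u)+g(w)\ge\frac\alpha2\|u-w\|^2.$$

*Proof.* Let $h=\|u-w\|/m$ with $m\ge2$ an integer. Given a subsegment of length $jh$, move an endpoint with the larger value inward by $h$. By (2.1), the sum of the endpoint values drops by at least $\alpha(j-1)h^2$. Doing this for $j=m,\dots,2$ gives $g(u)+g(w)\ge\alpha h^2m(m-1)/2$. Let $m\to\infty$. □

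The case $g(u)=0$ is the quadratic growth inequality of [8].

## 3. Localization, uniqueness and existence

### 3.1. Pseudomonotonicity of the localization

**Theorem 3.1.** *If $f\in\mathcal F(\alpha,\mu)$ and $\mu<2\alpha$, then $f^\kappa$ is pseudomonotone.*

*Proof.* Let $f^\kappa(a,b)>0$, so that $a\ne b$. With $\varphi=\pi/N$, set
$$x_n=a+\frac12\Big(1-\frac{\cos((n+\frac12)\varphi)}{\cos(\varphi/2)}\Big)(b-a),\qquad 0\le n\le N-1,$$
$$d_n=\|b-a\|\tan(\varphi/2)\sin(n\varphi),\qquad 0\le n\le N.$$
The points $x_n$ run in order from $x_0=a$ to $x_{N-1}=b$, and $\|x_n-x_{n-1}\|=d_n$ for $1\le n\le N-1$. Moreover $d_0=d_N=0$, $d_1=d_{N-1}=\kappa\|b-a\|$, and
$$\alpha(d_{n-1}+d_{n+1})=2\alpha\cos\varphi\;d_n\ge\mu d_n.\tag{3.1}$$

We prove by induction that
$$f(x_{n-1},x_n)>\alpha d_{n-1}d_n,\qquad 1\le n\le N-1.\tag{3.2}$$
For $n=1$ this is the assumption $f^\kappa(a,b)>0$. If (3.2) holds for $n$, then weak monotonicity and (3.1) give
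$$f(x_n,x_{n-1})<\mu d_n^2-\alpha d_{n-1}d_n\le\alpha d_nd_{n+1}.\tag{3.3}$$
When $n\le N-2$, Lemma 2.2 applied to $f(x_n,\cdot)$ on $[x_{n-1},x_{n+1}]$ turns (3.3) into (3.2) for $n+1$.

Finally, (3.3) with $n=N-1$ reads $f^\kappa(b,a)<0$. □

**Corollary 3.2.** *If $f\in\mathcal F(\alpha,\mu)$ and $\mu<2\alpha$, then $EP(f,K)$ has at most one solution.*

*Proof.* Let $x\ne x'$ be solutions. Lemma 2.3 gives $f(x,y)\ge\frac\alpha2\|y-x\|^2$ for all $y\in K$, and likewise at $x'$. So $f^\kappa(x,x')$ and $f^\kappa(x',x)$ are both positive, which contradicts Theorem 3.1. □

**Example 3.3.** Let $K=\mathbb R$.

a) The bifunctions $\alpha(y-x)^2$ and $\alpha(y-x)^2-(y-x)$ belong to $\mathcal F(\alpha,2\alpha)$. Every point solves the first problem. The second has no solution and no weak Minty solution. Hence $2\alpha$ is optimal both in Corollary 3.2 and in Theorem 3.4 below.

b) The bifunction $\alpha(y-x)^2$ is also $\alpha$-weakly pseudomonotone in the sense of [1]. So condition iii) cannot be relaxed to weak pseudomonotonicity in Corollary 3.2.

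c) For $\mu<2\alpha$, the bifunction
$$f_0(x,y)=\alpha(y-x)^2+(2\alpha-\mu)\,x\,(y-x)\tag{3.4}$$
satisfies iii) with equality. The function $\Phi(t)=\min\{t,2t\}$ has slopes at least $1$, so composition with $\Phi$ preserves (2.1). Since $\Phi(t)\le t$, we get $\Phi\circ f_0\in\mathcal F(\alpha,\mu)$. This bifunction is not convex in $y$, and it is not pseudomonotone if $\mu>\alpha$.

### 3.2. Existence without compactness

The next proof combines the classical KKM argument for pseudomonotone bifunctions [2, 6] with a Cauchy argument in the spirit of [12].

**Theorem 3.4.** *Let $K$ be complete and let $f\in\mathcal F(\alpha,\mu)$ with $\mu<2\alpha$. Assume that each $f(x,\cdot)$ is lower semicontinuous. Then:*

1. *There is exactly one $\bar x\in K$ such that $f^\kappa(y,\bar x)\le0$ for all $y\in K$.*
2. *The point $\bar x$ is a weak $\mu$-Minty solution. Every local weak $\nu$-Minty solution, for any $\nu\ge0$, equals $\bar x$.*
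3. *If $f$ has the $\mu$-upper sign property at $\bar x$, or if each $f(\cdot,y)$ is upper semicontinuous on segments, then $S(f,K)=\{\bar x\}$.*

*Proof.* (1) The sets $C(y)=\{x\in K:f^\kappa(y,x)\le0\}$ are closed and convex. Suppose that some $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ lies in no $C(y_i)$. Theorem 3.1 gives $f^\kappa(x,y_i)<0$ for all $i$, and quasiconvexity then gives $f^\kappa(x,x)<0$, which is false. By the KKM lemma, the sets $C(y)$ have the finite intersection property.

Fix $y_0\in K$. The function $g=f^\kappa(y_0,\cdot)$ is $\alpha\kappa^2$-strongly quasiconvex, and $g>-1$ on $K\cap\bar B(y_0,r)$ for some $r>0$. If $z\in C(y_0)$ and $\|z-y_0\|>r$, then (2.1) gives $\alpha\kappa^2r(\|z-y_0\|-r)<1$. So $C(y_0)$ is bounded. For a small $t>0$, the function
$$\tilde g(z)=g(y_0+t(z-y_0))$$
therefore maps $C(y_0)$ into $[-1,0]$. It is lower semicontinuous and $\alpha\kappa^2t^2$-strongly quasiconvex.

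For finite sets $F$ with $y_0\in F\subset K$, put $C_F=\bigcap_{y\in F}C(y)$, $m_F=\inf_{C_F}\tilde g$ and $m=\sup_Fm_F$. The sets
$$D_{F,j}=\{z\in C_F:\ \tilde g(z)\le m+1/j\},\qquad j\ge1,$$
are nonempty, closed and directed downward. Applying (2.1) at midpoints gives
$$\tfrac14\alpha\kappa^2t^2(\operatorname{diam}D_{F,j})^2\le m-m_F+1/j.$$
The right side can be made arbitrarily small. By completeness these sets have a common point $\bar x$, which lies in every $C(y)$.

If $x\neq\bar x$ had the same property, the midpoint $y$ of $x$ and $\bar x$ would satisfy $f(y,y\pm\frac\kappa2(x-\bar x))\le0$. This contradicts (2.1), since $f(y,y)=0$.

(2) Let $y\ne\bar x$ and $u\in\,]\bar x,y[$. Since $f(u,u+\kappa(\bar x-u))\le0$, Lemma 2.2 gives
$$f(u,y)>0.\tag{3.5}$$
Hence $f(y,u)\le\mu\|y-u\|^2$. Letting $u\to\bar x$ shows that $\bar x$ is a weak $\mu$-Minty solution.

Now let $x\ne\bar x$ and $u\in\,]x,\bar x[$. Inequality (2.1) for $f(u,\cdot)$ on $[x,u+\kappa(\bar x-u)]$ gives
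$$f(u,x)\ge\alpha\kappa\|u-x\|\|\bar x-u\|.$$
For $u$ near $x$ this exceeds $\nu\|u-x\|^2$. So $x$ is not a local weak $\nu$-Minty solution.

(3) The upper sign property and (2) give $f(\bar x,y)\ge0$ for $y$ near $\bar x$. This extends to all $y\in K$, because $f(\bar x,y)<0$ would force $f(\bar x,\cdot)<0$ on $]\bar x,y[$. Under the other hypothesis, let $u\to\bar x$ in (3.5). Uniqueness is Corollary 3.2. □

### 3.3. The best localization parameter

Suppose for a moment that $f\in\mathcal F(\alpha,\mu)$ is $\alpha$-strongly *convex* in $y$. Then $f^s(x,y)\le sf(x,y)-\alpha s(1-s)\|x-y\|^2$, so $f^s$ is monotone for $s=1-\mu/(2\alpha)$.

For the quasiconvex class, let $s^*(\alpha,\mu)$ be the supremum of those $s\in\,]0,1]$ such that $f^s$ is pseudomonotone for every $K$ and every $f\in\mathcal F(\alpha,\mu)$.

**Theorem 3.5.** *Let $0\le\mu<2\alpha$. Then*
$$\kappa\le s^*(\alpha,\mu)\le1-\frac{\mu}{2\alpha}.$$
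*The second inequality is an equality if and only if $\mu=2\alpha\cos(\pi/n)$ for some integer $n\ge2$.*

The construction uses the following functions.

**Lemma 3.6.** *For $\rho,c>0$, define $g_{\rho,c}:\mathbb R\to\mathbb R$ by*
$$g_{\rho,c}(t)=\begin{cases}t^2,&|t|\le\rho,\\ t^2-\frac12(t+\rho)^2,&-\rho-2c\le t\le-\rho,\\ t^2+2c(t+\rho+c),&t<-\rho-2c\ \text{ or }\ t>\rho.\end{cases}$$
*Then $g_{\rho,c}$ is lower semicontinuous, $1$-strongly quasiconvex, and strictly decreasing on $]-\infty,0]$. Also $g_{\rho,c}(t)\le t^2$ for $t\le\rho$.*

*Proof.* Write $g=g_{\rho,c}$ and $h_1=\rho^2+4\rho c+2c^2$. For $h\ge0$ the set $\{g\le h\}$ is a closed interval $[A(h),B(h)]$, described as follows.

- For $h\le\rho^2$ it is $[-\sqrt h,\sqrt h]$.
- For $\rho^2\le h\le h_1$ we have $B=\rho$ and $-g'(A)=B-A$.
- For $h\ge h_1$ it has centre $-c$ and radius $\sqrt{h-2\rho c-c^2}$.

Thus $A$ and $B$ are continuous, and piecewise smooth for $h>0$, with $-A'$ and $B'$ in $[0,1/(B-A)]$.

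Fix $v$. On $[g(v),\infty[$ the function $h\mapsto(v-A(h))(B(h)-v)$ starts at $0$ and has derivative at most $1$. For $u<v<w$ and $h=\max\{g(u),g(w)\}$ we obtain $(v-u)(w-v)\le h-g(v)$, which is (2.1). The last two assertions follow from the formula. □

*Proof of Theorem 3.5.* We may take $\alpha=1$. Put $\varepsilon=2-\mu$ and $K=[-1,1]$.

The lower bound is Theorem 3.1. For the bifunction (3.4) we have
$$f_0^s(-1,1)=f_0^s(1,-1)=2s(2s-\varepsilon),$$
which gives the upper bound. The two bounds agree when $\mu=2\cos(\pi/n)$.

It remains to treat $\mu=2\cos\varphi$, where $0<\varphi<\pi/2$ and $\ell:=\pi/\varphi-1$ is not an integer. We shall perturb $f_0$. Let $Q(x,y)=x^2-\mu xy+y^2$, so that
$$Q(x,y)=\big(y-\tfrac\mu2x\big)^2+\big(1-\tfrac{\mu^2}4\big)x^2,\qquad f_0(x,y)=\big(y-\tfrac\mu2x\big)^2-\tfrac{\varepsilon^2}4x^2=Q(x,y)-\varepsilon x^2.$$

*Step 1: a function that decreases along chains.* Put
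$$X(r)=-\frac{\cos((r+\frac12)\varphi)}{\cos(\varphi/2)}.$$
This is an increasing homeomorphism of $[0,\ell]$ onto $K$, and $X(1)=\varepsilon-1$. The ellipse $Q=\varepsilon$ is parametrized by $(X(r),X(r+1))$, $r\in\mathbb R$. Its points with $-1\le x<y\le1$ are those with $0\le r\le\ell-1$.

Since $\ell\notin\mathbb Z$, we can define a continuous function $\psi$ on $K$ by
$$\psi(X(r))=\frac12-r+\ell\,\frac{\sin^2\pi r}{\sin^2\pi\ell},\qquad 0\le r\le\ell.$$
Then $\psi(\pm1)=\frac12$, $\psi(\varepsilon-1)=-\frac12$, and
$$\psi(y)=\psi(x)-1\qquad\text{whenever }x<y\text{ in }K\text{ and }Q(x,y)=\varepsilon.\tag{3.6}$$

*Step 2: a variable level.* Let $\lambda=\varepsilon+\tau\psi$. We claim that, for small $\tau>0$:

(a) $\varepsilon x^2<\lambda(x)\le4$ on $K$;

(b) if $x<y$ in $K$ and $Q(x,y)\ge\lambda(x)$, then $Q(x,y)>\lambda(y)$;

(c) $Q(-1,y)>\lambda(y)$ for $y\in[\varepsilon-1,1]$.

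Property (a) follows from $\psi(\pm1)>0$. Property (c) follows from $\psi(\varepsilon-1)<0$ and $Q(-1,y)-\varepsilon=(y+1)(y+1-\varepsilon)$.

If (b) fails for a sequence $\tau_n\to0$, there are $x_n<y_n$ with
$$\tau_n\psi(x_n)\le Q(x_n,y_n)-\varepsilon\le\tau_n\psi(y_n).$$
A limit point $(x,y)$ satisfies $x\le y$, $Q(x,y)=\varepsilon$ and $\psi(x)\le\psi(y)$. By (3.6), $x=y$, and hence $x=y=\pm1$. But near $(1,1)$ and $(-1,-1)$ we have $Q\le\varepsilon$ on $K\times K$ and $\psi>0$. This contradicts the first inequality, and the claim is proved.

Fix such a $\tau$, and choose $\omega\in\,]0,\varepsilon[$ so that (c) holds on $[\varepsilon-1-\omega,1]$. Define
$$\rho(x)=\Big(\lambda(x)-\big(1-\tfrac{\mu^2}4\big)x^2\Big)^{1/2}.$$
By (a), $\varepsilon|x|/2<\rho(x)\le2$. Moreover, $Q(x,y)>\lambda(x)$ is equivalent to $|y-\frac\mu2x|>\rho(x)$.

Consider the compact set
$$Z=\{(x,y)\in K^2:\ x\le y,\ Q(x,y)\ge\lambda(x)\}\ \cup\ \big(\{-1\}\times[\varepsilon-1-\omega,1]\big).$$
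It misses the diagonal, by (a). On $Z$ we have $|x-\frac\mu2y|>\rho(y)$, by (b), (c) and the symmetry of $Q$. On the other hand, $x<y$ implies
$$x-\tfrac\mu2y<\tfrac\varepsilon2y<\rho(y).\tag{3.7}$$
By compactness there is $\gamma\in\,]0,1]$ such that
$$y-x\ge\gamma\quad\text{and}\quad x-\tfrac\mu2y\le-\rho(y)-\gamma\qquad\text{on }Z.\tag{3.8}$$

*Step 3: the perturbation.* Choose $M>0$ with $\gamma e^{M\gamma}\ge10$, and set
$$c(x)=\tfrac\gamma2e^{M(x-1)},\qquad f(x,y)=g_{\rho(x),c(x)}\big(y-\tfrac\mu2x\big)-\tfrac{\varepsilon^2}4x^2.$$
Then $f(x,x)=0$ because $\varepsilon|x|/2<\rho(x)$, and $f(x,\cdot)$ is $1$-strongly quasiconvex by Lemma 3.6.

Let $x<y$. By (3.7), $f(y,x)\le f_0(y,x)$. If $(x,y)\notin Z$, then $f(x,y)=f_0(x,y)$. If $(x,y)\in Z$, then the formula for $g_{\rho,c}$, (3.8) and $2c(y)\le\gamma$ give
$$f(x,y)\le f_0(x,y)+10c(x),\qquad f(y,x)\le f_0(y,x)-\gamma c(y).\tag{3.9}$$
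Here $\gamma c(y)\ge\gamma e^{M\gamma}c(x)\ge10c(x)$. In both cases
$$f(x,y)+f(y,x)\le f_0(x,y)+f_0(y,x)=\mu(x-y)^2.$$

*Step 4: using the slack at $-1$.* Take $\sigma>0$ with $2\sigma\le\min\{\omega,\gamma c(-1)\}$. Replace $f(-1,\cdot)$ by
$$f(-1,y):=\Phi\big(u(u-\varepsilon+\sigma)\big),\qquad u=y+1,$$
with $\Phi$ as in Example 3.3. This function is $1$-strongly quasiconvex and vanishes at $y=-1$. Recall that $f_0(-1,y)=u(u-\varepsilon)$.

- If $u<\varepsilon-\omega$, then $f(-1,y)\le2u(u-\varepsilon+\sigma)\le f_0(-1,y)$.
- If $u\ge\varepsilon-\omega$, then $f(-1,y)\le f_0(-1,y)+2\sigma$. In this case $(-1,y)\in Z$, and the second inequality in (3.9) absorbs the excess.

So the modified $f$ still belongs to $\mathcal F(1,\mu)$.

Finally, let $b=1-\sigma/\varepsilon$. We have $f(-1,y)>0$ when $y+1>\varepsilon-\sigma$. By Lemma 3.6, $f(b,y)>0$ when $b-y>\varepsilon b=\varepsilon-\sigma$. Thus $f^s(-1,b)$ and $f^s(b,-1)$ are both positive whenever $s(1+b)>\varepsilon-\sigma$. Consequently
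$$s^*(1,\mu)\le\frac{\varepsilon(\varepsilon-\sigma)}{2\varepsilon-\sigma}<\frac\varepsilon2=1-\frac\mu2.\qquad\square$$

## 4. Quantitative stability

In this section $0\le\mu<2\alpha$. Solutions are assumed to exist; Theorem 3.4 gives conditions under which they do.

### 4.1. Perturbation of the bifunction

In the first estimate, the perturbed bifunction needs neither convexity nor monotonicity.

**Proposition 4.1.** *Let $f\in\mathcal F(\alpha,\mu)$, $\eta\ge0$ and $0\le\delta<2$. Let $f'$ be any bifunction with*
$$|f'(y,z)-f(y,z)|\le\eta\|y-z\|^\delta\qquad\forall y,z\in K.$$
*If $x\in S(f,K)$ and $x'\in S(f',K)$, then*
$$\|x-x'\|\le\frac2\kappa\Big(\frac\eta\alpha\Big)^{\frac1{2-\delta}}.$$
*If $\delta=1$, then $\|x-x'\|\le\eta/(\alpha\kappa)$.*

*Proof.* Assume that $r=\kappa\|x-x'\|>0$. Since $f^\kappa(x,x')\ge0$, Theorem 3.1 gives $f^\kappa(x',x)\le0$. For $0<t<1$, (2.1) yields
$$-\eta(tr)^\delta\le f\big(x',x'+t\kappa(x-x')\big)\le-\alpha t(1-t)r^2.$$
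Take $t=\frac12$. If $\delta=1$, divide by $t$ and let $t\to0$. □

By (2.2), the last bound is about twice the convex bound $\eta/(2\alpha-\mu)$ when $\mu$ is near $2\alpha$. Example 5.2 shows that a factor of two can occur for a single pair of problems. It disappears when the problems are joined by a path.

**Theorem 4.2.** *Let $P$ be a convex subset of a normed space. For $p\in P$, let $f_p\in\mathcal F(\alpha,\mu)$ and $x_p\in S(f_p,K)$. Assume that*
$$|f_p(x,y)-f_q(x,y)|\le\theta\|p-q\|\,\|x-y\|\qquad\forall p,q\in P,\ \forall x,y\in K.$$
*Then*
$$\|x_p-x_q\|\le\frac{\theta}{2\alpha-\mu}\,\|p-q\|\qquad\forall p,q\in P,$$
*and this constant is optimal for all $\alpha,\mu,\theta$.*

*Proof.* By Proposition 4.1, the best Lipschitz constant $v$ of $p\mapsto x_p$ is finite. Assume that $v>0$. Fix an integer $m\ge2$ and $0<\zeta<2v/m$, and choose $p\ne q$ with $\|x_p-x_q\|\ge(v-\zeta)\|p-q\|$.

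Put $h=\|p-q\|/m$, $p_i=p+\frac im(q-p)$ and $z_i=x_{p_i}$ for $0\le i\le m$. Then $\|z_{i+1}-z_i\|\le vh$, and the triangle inequality gives
$$\|z_{i+1}-z_{i-1}\|\ge(v-\zeta)mh-(m-2)vh=(2v-m\zeta)h.$$

Write $H_{ij}=f_{p_i}(z_i,z_j)\ge0$. Lemma 2.3, applied to the nonnegative function $f_{p_i}(z_i,\cdot)$, gives
$$H_{i,i-1}+H_{i,i+1}\ge\frac\alpha2(2v-m\zeta)^2h^2,\qquad 1\le i\le m-1.$$
Weak monotonicity and the hypothesis give
$$H_{i,i+1}+H_{i+1,i}\le(\mu v^2+\theta v)h^2,\qquad 0\le i\le m-1.$$
Summing both families, we obtain
$$(m-1)\frac\alpha2(2v-m\zeta)^2\le m(\mu v^2+\theta v).$$
Let $\zeta\to0$ and then $m\to\infty$. This gives $(2\alpha-\mu)v\le\theta$.

For optimality, take $K=P=\mathbb R$ and $f_p(x,y)=f_0(x,y)-\theta p(y-x)$, with $f_0$ from (3.4). Then $x_p=\theta p/(2\alpha-\mu)$. □

### 4.2. Perturbation of the feasible set

We now perturb the constraints and the bifunction together.

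**Theorem 4.3.** *Let $f\in\mathcal F(\alpha,\mu)$ on a convex set $D$, with each $f(x,\cdot)$ being $R$-Lipschitz on $D$. Let $K,K'\subset D$ be convex sets at Hausdorff distance at most $h$. Let $f'$ satisfy $|f'(y,z)-f(y,z)|\le\eta\|y-z\|$ on $K'\times K'$. If $x\in S(f,K)$ and $x'\in S(f',K')$, then*
$$\|x-x'\|\le\frac{\eta}{\alpha\kappa}+\Big(\frac{(R+\eta)h}{\alpha\kappa}\Big)^{1/2}.$$

*Proof.* Let $d=\|x-x'\|$. By Theorem 3.1, we can label the two solutions $a,b$ so that $f^\kappa(a,b)\le0$. Let $C\in\{K,K'\}$ be the feasible set of the problem solved by $a$. In either case $f(a,z)\ge-\eta\|z-a\|$ for $z\in C$.

Given $h'>h$, choose $b'\in C$ with $\|b'-b\|\le h'$. For $0<t<1$,
$$-\eta t\kappa(d+h')\le f\big(a,a+t\kappa(b'-a)\big)\le-\alpha t(1-t)\kappa^2d^2+Rt\kappa h'.$$
Divide by $t\kappa$, and let $t\to0$ and $h'\to h$. We get $\alpha\kappa d^2\le\eta d+(R+\eta)h$, which implies the estimate. □

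**Example 4.4.** For $\eta=0$ and $\mu=2\alpha\cos(\pi/N)$, Theorem 4.3 reads
$$\|x-x'\|^2\le\frac{2Rh}{2\alpha-\mu}.$$
This constant is optimal. In the Euclidean plane, put $\varepsilon=2\alpha-\mu$, $e=(0,1)$ and
$$f(x,y)=\alpha\|y-x\|^2+\langle\varepsilon x+e,\,y-x\rangle.$$
Let $a=(-r,0)$, $b=(r,0)$, $h=2\varepsilon r^2$, $K=[a,b+he]$ and $K'=[b,a+he]$. The solutions are $a$ and $b$, and $\|a-b\|^2=2h/\varepsilon$. On $D=\operatorname{conv}(K\cup K')$ one can take $R=1+O(r)$ as $r\to0$.

## 5. Application to parametric quasiconvex programming

Let $K$ be complete, and consider the programs $\min_{x\in K}g_p(x)$, $p\in P$.

**Corollary 5.1.** *Let $P$ be a convex subset of a normed space. Assume that each $g_p$ is lower semicontinuous and $\alpha$-strongly quasiconvex, and that $g_p-g_q$ is $\theta\|p-q\|$-Lipschitz on $K$. Then each $g_p$ has a unique minimizer $x_p$, and*
$$\|x_p-x_q\|\le\frac\theta{2\alpha}\|p-q\|.$$

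*Proof.* The bifunction $g_p(y)-g_p(x)$ belongs to $\mathcal F(\alpha,0)$. Its solutions and its weak $0$-Minty solutions are both the minimizers of $g_p$. Apply Theorems 3.4 and 4.2. □

In reflexive spaces, the existence of the minimizer is known from [10].

**Example 5.2.** The convexity of $P$ cannot be dropped. Take $P=\{0,1\}$, $K=[0,1]$, $g_0(y)=\alpha y^2/2$ and $g_1(y)=\alpha(1-y)^2/2$. For $0\le u<v<w\le1$,
$$g_0(w)-g_0(v)\ge\alpha v(w-v)\ge\alpha(v-u)(w-v).$$
So $g_0$ is $\alpha$-strongly quasiconvex, and by symmetry so is $g_1$. Here $\theta=\alpha$, while $|x_0-x_1|=1=\theta/\alpha$.

Finally, let the objective depend on the decision itself, so that $P=K$. Call $\bar x$ *stable* if it minimizes $g_{\bar x}$ over $K$.

**Corollary 5.3.** *Let $(x,y)\mapsto g_x(y)$ be continuous on $K\times K$, and let each $g_x$ be $\alpha$-strongly quasiconvex.*

1. *If, for some $\mu<2\alpha$,*
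$$g_x(y)+g_y(x)-g_x(x)-g_y(y)\le\mu\|x-y\|^2\qquad\forall x,y\in K,$$
*then there is exactly one stable point.*
2. *If $g_x-g_y$ is $\theta\|x-y\|$-Lipschitz for all $x,y\in K$, with $\theta<2\alpha$, then the iteration $x_{k+1}=\operatorname{argmin}_Kg_{x_k}$ converges linearly, with ratio $\theta/(2\alpha)$, to the unique stable point.*

*Proof.* For (1), apply Theorem 3.4 to $f(x,y)=g_x(y)-g_x(x)$. For (2), Corollary 5.1 shows that the argmin map is a contraction of $K$. □

For strongly convex objectives, the contraction in (2) is the one used by Perdomo, Zrnic, Mendler-Dünner and Hardt [11] in performative prediction. Corollary 5.3 shows that its threshold and its ratio are unchanged when the objectives $g_x$ are only strongly quasiconvex.
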